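# How much influence survives community partition? A square-root threshold in the linear threshold model

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background/Purpose:** The Maximum $K$-Community Partition problem asks for $K$ nonempty communities that keep as much influence propagation as possible inside them. We ask what fraction of the total influence can be kept in *every* network with $n$ nodes.

**Methods:** We form one large community and $K-1$ singletons. Nodes of small cost are removed first. When none is left, we remove the first nodes reached by one simulated cascade. The analysis uses path switching in the linear threshold (LT) model and resampling in the independent cascade (IC) model.

**Results:** In the LT model, with $2\le K\le n$ and $n\to\infty$, the worst-case fraction tends to $1/2$ if and only if $K=o(\sqrt n)$. It tends to $0$ if and only if $K/\sqrt n\to\infty$. In the IC model it tends to $1/2$ when $K=o(n^{1/4})$, and to $0$ when $K/n^{2/3}\to\infty$. In the two ranges with limit $1/2$, a randomized polynomial-time algorithm keeps a fraction $1/2-o(1)$.

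**Conclusions:** In the worst case, splitting an LT network into $o(\sqrt n)$ communities costs asymptotically no more than splitting it into two. The exact threshold for the IC model remains open.

**Keywords:** Influence propagation; Community partition; Extremal bounds; Birthday paradox

## Background

### Motivation

Lu et al. [1] proposed to evaluate a partition of a social network by the influence that propagates within its communities. The purpose is to replace global influence by local influence while losing little. They observed that a partition loses influence in two ways. It separates pairs of users, and it breaks paths between users who stay together. The second loss can be large. In a directed cycle, setting a single user apart destroys about half of all influence.

This raises a question that comes before optimization: how much influence can a partition into $K$ communities be forced to destroy? If one split can cost half, repeated splitting might leave a fraction $2^{1-K}$. Setting $K-1$ random users apart does better and keeps about $1/K$. We show that the true answer is $1/2$, even when $K$ grows as a suitable power of $n$. For the LT model we determine the exact order of $K$ at which this stops being true.

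### Related work

We use the LT and IC models of Kempe et al. [2]. Lu et al. [1] solved the case $K=2$ in the LT model, given the values of the influence function, and proved $\mathcal{NP}$-hardness for general $K$ in both models. Their algorithms for general $K$ come without a guarantee. Ni et al. later stated a ratio of $1-1/e$ for LT [3] and a data-dependent ratio for IC [4]. Their matroid formulation allows empty communities, so these ratios do not apply when $K$ nonempty communities are required.

If only one-hop influence is counted, the problem becomes Max $k$-Uncut [5]. There, random singletons already keep a fraction $(1-K/n)^2$, so the phenomena studied here come from long paths. In the LT model the objective is the uncut weight of the hypergraph of simple paths. Hypergraph $k$-cut is solvable in polynomial time for fixed $k$ and an explicitly given hypergraph [6], but this gives no bound on the optimal value. Critical node detection [7] uses the same kind of objective and seeks the most damaging nodes instead of the least damaging. We know of no earlier worst-case bound on the fraction of influence that a partition keeps.

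Several of our tools have precedents.

- The elementary case $K=2$ is close to the fact that the directed cycle maximizes mean distance among strongly connected digraphs [8].
- The product bound in Lemma 1 is of tree-graph type [9].
- The scale $\sqrt n$ is that of the birthday paradox. It is known for Markov chains under mixing assumptions [10] and, by a rerouting argument, for non-backtracking walks on regular graphs of fixed degree [11]. Our chains are arbitrary.
- Lemma 2 switches paths at an intersection, as in [12,13].
- Lemma 4 adapts an argument of O'Donnell and Servedio [14], and Lemma 5 resamples along a search as in [15].

### Our contribution

1. We prove that every network has a partition into $K$ communities that keeps a fraction $1/2-o(1)$ of its influence, provided that $K=o(\sqrt n)$ in the LT model or $K=o(n^{1/4})$ in the IC model. The constant $1/2$ is optimal in both.
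2. We prove that the LT range is optimal. For $K=\Theta(\sqrt n)$ the worst-case fraction is bounded away from both $0$ and $1/2$, and beyond that order it tends to $0$.
3. We find the partitions of item 1 in randomized polynomial time, without an influence oracle. This gives a $(1/2-o(1))$-approximation in those ranges of $K$.

### Paper organization

The 'Problem description' section fixes the notation and gives elementary bounds. The 'Methods' section presents the algorithm and analyzes it in the two models. The 'Results and discussion' section constructs networks that must lose influence and derives the threshold. The 'Conclusions' section states what remains open.

## Problem description

A network is a simple directed graph on a set $V$ of $n$ nodes, with edge weights $w(u,v)\in[0,1]$. We use the following notation.

1. Both models are described by a random graph $\omega$ of *live* edges [2]. In the IC model each edge is live independently, with probability equal to its weight. In the LT model the weights entering each node sum to at most $1$, and each node independently keeps at most one incoming edge, with these probabilities.
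2. For $C\subseteq V$, the influence $\sigma(C)$ is the expected number of ordered pairs $x\ne y$ joined by a live path from $x$ to $y$ inside $C$. This function is monotone. We abbreviate $\sigma(V)$ to $\sigma$.
3. Reversing all live edges does not change $\sigma(\cdot)$. **In the LT model we reverse them throughout**, so that each node has at most one live outgoing edge. In both models the sets of live out-edges of different nodes are then independent.
4. We write $x\to y$ if $\omega$ has a path from $x$ to $y$, allowing $x=y$, and put $R(x)=\{y:x\to y\}$. Let $d(v)=\mathbb E|R(v)|$ and $a(v)=\sum_x\Pr(x\to v)$. Then $\sum_v a(v)=\sum_v d(v)=\sigma+n$.
5. A set $S$ *separates* $(x,y)$ if $x\to y$ and every live path from $x$ to $y$ meets $S$, endpoints included. A node $z$ is *pivotal* for $(x,y)$ if $\{z\}$ separates it. The *loss* $L(S)=\sigma-\sigma(V\setminus S)$ is the expected number of pairs $x\neq y$ that $S$ separates. We write $L(z)$ for $L(\{z\})$.

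**Definition 1** (M$K$CP [1]). Given a network and $2\le K\le n$, partition $V$ into nonempty sets $C_1,\dots,C_K$ so as to maximize $f=\sum_i\sigma(C_i)$.

**Definition 2** (Retention). The *retention* $\rho_{\rm LT}(n,K)$ is the infimum of $(\max f)/\sigma$ over all LT networks with $n$ nodes and $\sigma>0$. We define $\rho_{\rm IC}(n,K)$ in the same way.

**Proposition 1.** *Let $\theta=\frac{(n-K+1)(n-K)}{n(n-1)}$. In both models, $\theta/K\le\rho(n,K)\le\theta/2$. In particular, $\rho(n,2)=\frac12-\frac1n$.*

*Proof.* For the upper bound, take the directed cycle with all weights $1$, so that $\sigma=n(n-1)$. Each community induces an acyclic graph. Hence $f\le\sum_i\binom{|C_i|}2\le\binom{n-K+1}2$.

For the lower bound, make $k=K-1$ uniformly random nodes singletons. Fix $\omega$ and $y$, and list the other nodes that reach $y$ by nondecreasing distance to $y$. The $i$th has a path to $y$ that uses only $y$ and the first $i$ nodes. It therefore stays connected to $y$ with probability at least $\binom{n-1-i}{k}/\binom nk$. This is nonincreasing in $i$, so its average over the list is at least its average over $1\le i\le n-1$. The latter equals $\binom{n-1}{k+1}/\big((n-1)\binom nk\big)=\theta/K$. □

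## Methods

### Algorithm for M$K$CP

Fix $0<\varepsilon\le1/20$ and put $k=K-1$. We call a network *stiff* if $\sigma>0$ and $L(v)\ge\varepsilon\sigma/k$ for every node $v$. Algorithm 1 removes cheap nodes until the network is stiff. It then removes a set of the following kind.

**Definition 3** (Probe). A *probe* from $z$ is a random set $S_z$ of at most $k$ nodes with two properties.

- **(P1)** Every node of $S_z$ is reached from $z$ by a live path inside $S_z$.
- **(P2)** For each $A\subseteq V$, the event $S_z=A$ is determined by the out-edges of the nodes of $A$ and by auxiliary random choices. These choices are independent of $\omega$, and independent for different $z$.

The probes for the two models are constructed in Lemmas 3 and 5.

```
Algorithm 1  Peel and probe
Input:  a network, an integer K, and ε.
Output: a partition into K communities.
1: k ← K − 1;  C ← V;
2: while |V \ C| < k and some v in C has σ(C \ {v}) > (1 − ε/k) σ(C) do
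3:     remove v from C;
4: if |V \ C| < k then
5:     draw probes from uniformly random nodes of the network induced by C;
6:     among those with k nodes, choose S maximizing σ(C \ S);
7:     remove k − |V \ C| nodes of S from C;
8: return C together with the k singletons outside C;
```

We first record a decomposition of the loss of a node. Let $D(x,z)$ be the set of nodes reachable from $x$ in $\omega-z$, with $D(z,z)=\emptyset$. Let $\Gamma(x,z,D)$ be the event that $x\to z$ and $D(x,z)=D$. It is determined by the out-edges of the nodes of $D$.

On this event a live path can leave $D$ only through $z$. Thus, for $y\notin D$, three statements are equivalent: $x\to y$; the node $z$ is pivotal for $(x,y)$; and $z\to y$ in $\omega-D$. For $y\in D$ the node $z$ is not pivotal. Write $h(z,y,D)=\Pr(z\to y\text{ in }\omega-D)$, which is $0$ for $y\in D$. By independence,

$$L(z)=\sum_{x\ne y}\sum_D\Pr\big(\Gamma(x,z,D)\big)\,h(z,y,D).\tag{1}$$

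**Lemma 1.** *In a stiff network with $k\le\varepsilon\sqrt n$, we have $\sigma\ge\varepsilon n^2/(2k)$ and $nk\le2\varepsilon\sigma$. Moreover, every $A\subseteq V$ satisfies*

$$|A|^2\le\frac{2k}{\varepsilon}\sum_{v\in A}a(v).\tag{2}$$

*Proof.* By (1),

$$L(v)\le\sum_{x\ne y}\Pr(x\to v)\Pr(v\to y)\le a(v)d(v)-1.$$

The Cauchy–Schwarz inequality gives $\sum_v\sqrt{a(v)d(v)}\le\sigma+n$. Hence some $v$ has $L(v)\le(\sigma/n)^2+2\sigma/n$, and stiffness yields $\sigma/n\ge\varepsilon n/k-2$. Since $\varepsilon n/k\ge\sqrt n\ge k/\varepsilon\ge20$, the first two claims follow. In particular $n\le\sigma$. Therefore

$$|A|\sqrt{\varepsilon\sigma/k}\le\sum_{v\in A}\sqrt{a(v)d(v)}\le\Big(2\sigma\sum_{v\in A}a(v)\Big)^{1/2},$$

which is (2). □

Now take one probe from each node, all in the same live graph $\omega$. For $x\ne z$ and disjoint sets $A,A'$, the events $S_x=A$ and $S_z=A'$ are independent by (P2). Summing over such $A,A'$ gives

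$$\Pr(S_x\cap S_z\neq\emptyset)\text{ is the same as for independent copies of }S_x\text{ and }S_z.\tag{3}$$

This also holds for $x=z$ if $S_z$ always contains $z$. Define

$$\varphi=\frac1n\sum_z\Pr(|S_z|<k),\qquad \Psi=\frac1n\sum_{x,z}\mathbb E\Big[|R(x)\cap R(z)|\,\mathbf 1\{S_x\cap S_z\ne\emptyset\}\Big].$$

We call the family of probes *good* if $\varphi\le4\varepsilon$ and $\Psi\le6\varepsilon\sigma$.

**Theorem 1.** *Suppose that a stiff network with $k\le\varepsilon\sqrt n$ has a good family of probes. For a uniformly random $z$, with probability at least $\varepsilon$, we have both $|S_z|=k$ and $L(S_z)\le(\frac12+9\varepsilon)\sigma$.*

*Proof.* By (P2), conditioning on $S_z=A$ does not change the law of the live graph on $V\setminus A$. So $\mathbb E\,\sigma(V\setminus S_z)$ is the expected number of connected pairs in $\omega-S_z$. Consequently, $\mathbb E L(S_z)$ is the expected number of pairs that $S_z$ separates *in the live graph that produced it*.

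If $S_z$ separates $(x,y)$, then $y\in R(x)\cap R(z)$ by (P1). We claim that when $S_x\cap S_z=\emptyset$, the set $S_x$ cannot also separate $(z,y)$. Take a live path from $x$ to $y$, and let $v$ be its last node in $S_x\cup S_z$. If $v\in S_x$, we could go from $x$ to $v$ inside $S_x$ and continue to $y$ without meeting $S_z$. This is impossible, so $v\in S_z$. Then we can go from $z$ to $v$ inside $S_z$ and continue to $y$ without meeting $S_x$. This proves the claim.

Let $s(x,z)$ count the nodes $y$ for which $S_z$ separates $(x,y)$. We have shown that

$$s(x,z)+s(z,x)\le|R(x)|+|R(x)\cap R(z)|\,\mathbf 1\{S_x\cap S_z\ne\emptyset\}.$$

Sum over $x,z$ and take expectations. With Lemma 1, this gives

$$\frac1n\sum_z\mathbb E L(S_z)\le\frac{\sigma+n+\Psi}2\le\Big(\frac12+4\varepsilon\Big)\sigma.$$

By Markov's inequality, the loss exceeds $(\frac12+9\varepsilon)\sigma$ with probability at most $1-5\varepsilon$. The probe has fewer than $k$ nodes with probability at most $4\varepsilon$. □

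### Probes in the LT model

Consider the walk $X_0,X_1,\dots$ that moves from $u$ to $v$ with probability $w(u,v)$, and dies with the remaining probability. Let $\zeta$ be the first time at which it is dead or repeats a node. We call $X_0,\dots,X_{\zeta-1}$ its *run*. The set $R(x)$, listed along the live edges, has the law of the run from $x$.

The next lemma shows that a run cannot often visit nodes from which runs tend to end or to collide.

**Lemma 2.** *Let $A\subseteq V$, let $t\ge1$ be an integer, and let $0<\delta\le1$.*

*(i) Suppose that from every node of $A$ the run has fewer than $t$ nodes with probability at least $\delta$. Then $\sum_{v\in A}a(v)\le nt/\delta$.*

*(ii) Suppose that for every distribution $\mu$ on $A$, two independent runs, each started from $\mu$, have a common node among their first $t$ nodes with probability at least $\delta$. Then $\sum_{v\in A}a(v)\le100nt/\delta^2$.*

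*Proof.* Let $\tau_1$ be the first time the walk is in $A$. Let $\tau_{i+1}$ be the first such time that is at least $\tau_i+t$. We call the time interval $[\tau_i,\tau_i+t)$ *block* $i$, and put $B=|\{i:\tau_i<\zeta\}|$. The run contains at most $tB$ nodes of $A$, so it suffices to bound $\mathbb EB$ for every starting node. Note that a death or repetition in the walk restarted at $\tau_i$ is also one in the original walk.

In case (i), this gives $\Pr(B>i)\le(1-\delta)\Pr(B\ge i)$ for $i\ge1$. Hence $\mathbb EB\le1/\delta$.

In case (ii), let $N=\lceil4/\delta\rceil\le5/\delta$. Fix a starting node and put $\gamma=\Pr(B\le2N)$. We will show that $\gamma\ge\delta/10$. As the starting node is arbitrary, restarting after every $2N$ blocks then gives $\mathbb EB\le20N/\delta\le100/\delta^2$.

We may assume $\gamma<1$. Let $X$ and $Y$ be independent walks from the starting node. For $i,j\le N$, let $E_{ij}$ be the event that some node is visited by $X$ in its block $i$ and by $Y$ in its block $j$. The measure $v\mapsto\sum_{i\le N}\Pr(\tau_i<\infty,X_{\tau_i}=v)$ on $A$ has mass at least $N(1-\gamma)$. Apply the hypothesis to its normalization and use the strong Markov property. This gives

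$$\sum_{i,j}\Pr(E_{ij})\ge\delta(1-\gamma)^2N^2.$$

Let $H$ be the event that both walks have $B>N$, so that $\Pr(H^c)\le2\gamma$. On $H$, the first $N$ blocks of each walk lie within its run. Let $J_{ij}$ be the event that $H$ and $E_{ij}$ hold and that $E_{i'j'}$ holds for some $i'>i$ and $j'<j$.

On $H$, the pairs $(i,j)$ that satisfy $E_{ij}$ but not $J_{ij}$ form a chain in the product order. There are fewer than $2N$ of them. Thus

$$\delta(1-\gamma)^2N^2\le2\gamma N^2+2N+\sum_{i,j}\Pr(J_{ij}).\tag{4}$$

We claim that $\Pr(J_{ij})\le\gamma$. On $J_{ij}$, let $s$ be the first time in block $j$ of $Y$ at which $Y$ is at a node of block $i$ of $X$. Write $Y_s=X_r$, with $r$ in that block. Let $r'>r$ be the next time at which $X$ is in $\{Y_0,\dots,Y_s\}$. Because $E_{i'j'}$ holds, $r'$ exists and is no later than the end of block $N$ of $X$. Switch the two walks at their common node to obtain

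$$\pi=(Y_0,\dots,Y_s,X_{r+1},\dots,X_{r'}),\qquad\xi=(X_0,\dots,X_r).$$

Write $w(\cdot)$ for the product of the weights along a sequence. We make three observations.

1. The last node of $\pi$ is its first repetition. Its visits to $A$ are covered by at most $2N$ intervals of $t$ consecutive times, so $\pi$ has $B\le2N$. Hence the sum of $w(\pi)$ over all possible $\pi$ is at most $\gamma$.
2. The sequence $\pi$ has the same time $\tau_j$ as $Y$. Let $U$ be the set of nodes that $\pi$ visits from that time on. From the start of block $i$ until time $r-1$, the walk $X$ avoids $U$. This follows from the choice of $s$ and from the fact that $X_0,\dots,X_{r'}$ are distinct. So, for fixed $\pi$, the sequence $\xi$ ends at a specified stopping time, namely the first visit to $U$ from time $\tau_i$ on. Hence the sum of $w(\xi)$ over all $\xi$ compatible with $\pi$ is at most $1$.
3. The pair $(\pi,\xi)$ determines $s$, as the first position in $\pi$ of the last node of $\xi$. It therefore determines $Y_0,\dots,Y_s$ and $X_0,\dots,X_{r'}$. These two initial segments have joint probability $w(\pi)w(\xi)$.

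Summing over $(\pi,\xi)$ proves the claim. Now (4) gives $\delta-2\gamma\le3\gamma+\delta/2$, that is, $\gamma\ge\delta/10$. □

**Lemma 3.** *A stiff LT network with $k\le\varepsilon^7\sqrt n/20$ has a good family of probes.*

*Proof.* Put $M=(\sigma+n)/(\varepsilon n)$. Call a path $u_1,\dots,u_t$ *tame* if, for each $i\le t$, the expected number of nodes reachable from $u_i$ is less than $M$ in the network with $u_1,\dots,u_{i-1}$ deleted. Let $S_z$ be the longest tame initial segment of $R(z)$ that has at most $k$ nodes. It may be empty. Properties (P1) and (P2) are immediate.

*Short probes.* Condition on the shortest initial segment of $R(z)$ that is not tame, if there is one. The conditional mean of $|R(z)|$ is at least $M$. Such a segment therefore exists with probability at most $d(z)/M$, whose average over $z$ is $\varepsilon$.

Next let $A_1=\{z:\Pr(|R(z)|<k)\ge\varepsilon\}$. Lemma 2(i) and (2) give $|A_1|^2\le2nk^2/\varepsilon^2$, so $|A_1|\le\varepsilon n$. Hence $\varphi\le3\varepsilon$.

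*Collisions.* Let $R_t(z)$ consist of the first $t$ nodes of $R(z)$, or all of them if there are fewer. Put

$$c(x,z)=\Pr\big(R_k(x)\cap R_k(z)\ne\emptyset\big),\qquad A_2=\Big\{x:\sum_zc(x,z)\ge\varepsilon^2n\Big\}.$$

Given a distribution $\mu$ on $A_2$, draw $x,x'$ from $\mu$ and $z$ uniformly, independently of each other and of $\omega$. Conditioning on $(z,\omega)$ and applying Jensen's inequality, we see that both $R_k(x)$ and $R_k(x')$ meet $R_k(z)$ with probability at least $\varepsilon^4$. When they do, $R_{2k}(x)$ and $R_{2k}(x')$ both contain the last node of $R_k(z)$.

The sets $R_{2k}(\cdot)$ satisfy (P2), so (3) applies to them. Thus the hypothesis of Lemma 2(ii) holds with $t=2k$ and $\delta=\varepsilon^4$. By (2), we get $|A_2|^2\le400nk^2/\varepsilon^9\le\varepsilon^5n^2$. It follows that

$$\sum_{x,z}c(x,z)\le n|A_2|+\varepsilon^2n^2\le2\varepsilon^2n^2.\tag{5}$$

*The cost of a collision.* Fix $x$ and $z$. A *fork* is a pair of paths from $x$ and from $z$ to a common end $u$. We require that they share only $u$, that each has at most $k$ nodes, and that the path from $z$ is tame. If $S_x\cap S_z\ne\emptyset$, then some fork is live: take for $u$ the first node of $S_z$ that lies in $S_x$.

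Condition on a given fork being live. Then $R(x)\cap R(z)=R(u)$. Once the live path from $u$ meets another node of the fork, it stays in the fork until it returns to $u$. By tameness, the conditional mean of $|R(u)|$ is therefore at most $M+2k$.

At most two forks are live at once. Indeed, let $u_x$ and $u_z$ be the nodes at which the live paths from $x$ and $z$ enter $R(x)\cap R(z)$. If $u_x=u_z$, a live fork must end there. Otherwise each of these nodes reaches the other, so $R(x)\cap R(z)$ is a cycle. A live fork must then end at $u_x$ or $u_z$, since the two paths to any other node of the cycle share its predecessor.

A live fork also forces $R_k(x)\cap R_k(z)\neq\emptyset$. So the expected number of live forks is at most $2c(x,z)$. By (5) and Lemma 1,

$$\Psi\le\frac{2(M+2k)}n\cdot2\varepsilon^2n^2=4\varepsilon(\sigma+n)+8\varepsilon^2nk\le6\varepsilon\sigma.\qquad\square$$

### Probes in the IC model

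An IC cascade can branch, and an unrestricted search may enter a node that lies close to most other nodes. We avoid this by guiding the search with an independent sample in which its root is pivotal.

Let $\omega^u$ be obtained from $\omega$ by resampling the out-edges of $u$. Define

$$I=\sum_{x\ne y}\sum_u\Pr(x\to y\text{ in }\omega\text{ but not in }\omega^u).$$

**Lemma 4.** *Every IC network satisfies $I\le\sqrt n\,\sigma$.*

*Proof.* Let $F$ be the indicator of $x\to y$. For an edge $e$, let $w_e$ be its weight and let $\omega_e$ indicate that it is live. The term of $I$ for $(x,y,u)$ is the expected variance of $F$ given all edges except the out-edges of $u$.

By the Efron–Stein inequality [16], the variance of a function of independent variables is at most the sum of its expected variances in the single variables. As $F$ is increasing and Boolean, its expected variance in $\omega_e$ equals $\operatorname{Cov}(F,\omega_e)$. With $Z_x=|R(x)|-1$, we obtain

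$$I\le\sum_x\sum_e\mathbb E[Z_x(\omega_e-w_e)].$$

Explore $R(x)$ one edge at a time, testing an edge only if its tail has been reached and its head has not. Whether $e$ is tested does not depend on $\omega_e$. If it is not tested, then $Z_x$ does not depend on $\omega_e$ either. The inner sum is therefore $\mathbb E[Z_xQ_x]$, where $Q_x=\sum_{e\text{ tested}}(\omega_e-w_e)$.

The terms of $Q_x$ are martingale differences, and exactly $Z_x$ tested edges are live. Hence

$$\mathbb EQ_x^2=\mathbb E\sum_{e\text{ tested}}w_e(1-w_e)\le\mathbb EZ_x.$$

Also $\mathbb EZ_x^2\le n\,\mathbb EZ_x$. By the Cauchy–Schwarz inequality, $\mathbb E[Z_xQ_x]\le\sqrt n\,\mathbb EZ_x$. Now sum over $x$. □

**Lemma 5.** *A stiff IC network with $k\le\varepsilon n^{1/4}$ has a good family of probes.*

*Proof.* For each $z$, independently of $\omega$ and of the other nodes, choose a *guide* $(x,y,D)$ with $x\ne y$. Its probability is $\Pr(\Gamma(x,z,D))\,h(z,y,D)/L(z)$, which defines a distribution by (1).

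Run a breadth-first search from $z$ in $\omega-D$, with fixed tie-breaking. It visits $u_1=z,u_2,\dots$. Let $U(z,D)$ consist of its first $k$ nodes, or all of them if there are fewer.

For a fixed guide, let $\chi$ be the indicator of $z\to y$ in $\omega-D$. Let $\mathcal F_t$ record the out-edges of $u_1,\dots,u_t$, and put $h_t=\mathbb E[\chi\mid\mathcal F_t]$. Thus $h_0=h(z,y,D)>0$. Let $T$ be the first $t\ge1$ such that $t=k$, or $h_t<h_0/2$, or the search has no further node. Set $S_z=\{u_1,\dots,u_T\}$. This is a probe.

We use the following fact.

> $(\ast)$ For fixed $\omega,x,y,u$, at most $k$ nodes $z$ are pivotal for $(x,y)$ and satisfy $u\in U(z,D(x,z))$.

For such a node $z$, every live path from $x$ to $u$ passes through $z$. Hence $0\le\operatorname{dist}(x,u)-\operatorname{dist}(x,z)\le k-1$. All pivotal nodes lie on a shortest path from $x$ to $y$, so their distances from $x$ are distinct. This proves $(\ast)$.

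*Collisions.* Fix a guide and a node $u$. The event $\{T\ge t,\ u_t=u\}$ belongs to $\mathcal F_{t-1}$, and on it $h_{t-1}\ge h_0/2$. Summing over $t$ gives

$$h_0\Pr(u\in S_z)\le2\Pr\big(\chi=1,\ u\in U(z,D)\big).$$

The event on the right is independent of $\Gamma(x,z,D)$, and together they imply that $z$ is pivotal for $(x,y)$. Multiply by $\Pr(\Gamma(x,z,D))$ and sum over all $z$ and all guides. By $(\ast)$,

$$\sum_zL(z)\Pr(u\in S_z)\le2k\sum_{x\ne y}\Pr(x\to y)=2k\sigma,\tag{6}$$

where the probability on the left now includes the choice of guide.

Put $\lambda(u)=\sum_z\Pr(u\in S_z)$. Stiffness and (6) give $\lambda(u)\le2k^2/\varepsilon$, while $\sum_u\lambda(u)\le nk$. By (3) and Lemma 1,

$$\Psi\le\sum_{z,z'}\Pr(S_z\cap S_{z'}\ne\emptyset)\le\sum_u\lambda(u)^2\le\frac{2nk^3}\varepsilon\le\frac{4k^4}{\varepsilon^2n}\,\sigma\le4\varepsilon^2\sigma.$$

*Short probes.* Suppose that $T<k$. Either $h_T<h_0/2$, or the search has ended with $h_T>0$. In the second case $S_z$ contains the node $y$ of its guide. The proof of (6), applied with $u=y$, shows that this case contributes at most $2k\sigma$ to $\sum_zL(z)\Pr(|S_z|<k)$.

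For the first case, fix a guide. We have

$$h_0\Pr(h_T<h_0/2)\le2\,\mathbb E(h_0-h_T)^+\le2\sum_t\mathbb E\big[(h_{t-1}-h_t)^+\,\mathbf 1\{T\ge t\}\big].$$

On the event $\{T\ge t,\ u_t=u\}$,

$$h_t-h_{t-1}=\mathbb E[\chi(\omega)-\chi(\omega^u)\mid\mathcal F_t].$$

Given $\mathcal F_{t-1}$, this difference has mean zero. Its positive and negative parts therefore have the same conditional mean, which is at most $\Pr(\chi(\omega)=1,\chi(\omega^u)=0\mid\mathcal F_{t-1})$. Consequently,

$$h_0\Pr(h_T<h_0/2)\le2\sum_{u\notin D}\Pr\big(u\in U(z,D),\ \chi(\omega)=1,\ \chi(\omega^u)=0\big).$$

Each event on the right is independent of $\Gamma(x,z,D)$, and resampling a node $u\notin D$ does not affect $\Gamma(x,z,D)$. If both events hold, then $z$ is pivotal for $(x,y)$ in $\omega$, and $x$ does not reach $y$ in $\omega^u$. Multiplying and summing as before, we find from $(\ast)$ that the first case contributes at most $2kI$.

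By Lemma 4, the two cases together give $\sum_zL(z)\Pr(|S_z|<k)\le4k\sqrt n\,\sigma$. Stiffness now yields $\varphi\le4k^2/(\varepsilon\sqrt n)\le4\varepsilon$. □

### Performance guarantee

**Theorem 2.** *Let $0<\varepsilon\le1/20$ and $K\ge2$. Consider an LT network with $K\le\varepsilon^7\sqrt n/30$, or an IC network with $K\le\varepsilon n^{1/4}/2$. There is a set $C$ of $n-K+1$ nodes such that*

$$\sigma(C)\ge\Big(\frac12-10\varepsilon\Big)\sigma(V).$$

*A randomized polynomial-time algorithm finds, with probability at least $2/3$, a set of this size with $\sigma(C)\ge(\frac12-11\varepsilon)\sigma(V)$.*

*Proof.* We may assume $\sigma(V)>0$. Steps 2 and 3 of Algorithm 1 keep a fraction at least $(1-\varepsilon/k)^k\ge1-\varepsilon$. If they remove fewer than $k$ nodes, the remaining network is stiff and has at least $n/2$ nodes. Lemma 3 or Lemma 5 applies to it. By Theorem 1, it has $k$ nodes whose removal keeps a fraction at least $\frac12-9\varepsilon$. Removing only some of them keeps at least as much. This proves the first statement.

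To run the algorithm, we estimate $\sigma(C)$ by conditioning on the first step, as in [17]. Within $C$, the expected number of other nodes reached from $x$ is a product of two factors. The first is the probability that $x$ has a live edge into $C$, which can be computed exactly. The second is the conditional mean given this event, which is the mean of a samplable variable in $[1,n]$. Since $1/\varepsilon\le n$, polynomially many samples give all the required values within a factor $1\pm\varepsilon/(10k)$, with probability at least $0.9$.

In step 2, remove $v$ when the estimated ratio $\sigma(C\setminus\{v\})/\sigma(C)$ exceeds $1-3\varepsilon/(2k)$. Each removal then loses a fraction at most $2\varepsilon/k$. If no node qualifies, the network is stiff.

A probe with $k$ nodes equals $R_k(z)$ in the LT model and $U(z,D)$ in the IC model. We can sample these sets directly, without testing tameness or computing $h_t$. To obtain a guide for $z$, sample a uniform pair $x\ne y$ and a live graph until $z$ is pivotal, and take $D=D(x,z)$. By stiffness and Lemma 1, each trial succeeds with probability at least $\varepsilon^2/(2k^2)$. We cut off after polynomially many trials, with total failure probability at most $0.1$.

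By Theorem 1, $\lceil3/\varepsilon\rceil$ samples contain a suitable set with probability at least $0.9$. Choosing among them by the estimates loses a further fraction at most $\varepsilon$. The output keeps a fraction at least $(1-2\varepsilon)(1-\varepsilon)(\frac12-9\varepsilon)\ge\frac12-11\varepsilon$. □

## Results and discussion

### Networks that must lose influence

The following bounds hold for all partitions, including those with several large communities.

**Theorem 3.** *Let $2\le K\le n$.*

*(i) We have $\rho_{\rm LT}(n,K)=O(\sqrt n/K)$ and $\rho_{\rm IC}(n,K)=O(n^{2/3}/K)$.*

*(ii) For every integer $W$ with $2\le W\le\sqrt n$,*

$$\rho_{\rm LT}(n,K)\le\frac12+e^{2-K/W}-\frac{W(W-1)}{8n}.$$

*Proof.* (i) Take the complete directed graph with all weights $1/n$. A community has at most $n-K+1$ nodes. Each node therefore starts at most $(n-K)^j$ paths with $j$ edges inside its community. In both models,

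$$f\le n\sum_{j\ge1}(1-K/n)^j\le n^2/K.$$

In the LT model a run has at least $j$ edges with probability $\prod_{i=1}^j(1-i/n)$. This is at least $1/2$ for $j\le\sqrt n-1$, so $\sigma=\Omega(n^{3/2})$.

In the IC model the search in Lemma 4 tests each unordered pair at most once. Hence $|R(x)|$ has the law of the size of the component of $x$ in the random graph $G(n,1/n)$. By [18, Theorem 2], for $0<\delta<1/10$ and $n>200/\delta^{3/5}$, the largest component of that graph has fewer than $\lfloor\delta n^{2/3}\rfloor$ nodes with probability at most $15\delta^{3/5}$. Taking $\delta=10^{-3}$ gives $\sigma=\Omega(n^{4/3})$.

(ii) Arrange $m=\lfloor n/W\rfloor\ge W$ layers of $W$ nodes in a cycle. Join each node to every node of the next layer with weight $1/W$. Leave the other nodes, fewer than $W$ in number, isolated.

A run that starts in a layer first visits one node in each layer. Let $b$ be the expected number of further nodes. By symmetry, $b$ does not depend on the first $m$ nodes. Each further step finds a new node with probability at most $1-1/W$, with equality for the next $m$ steps. Thus

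$$\frac{W-1}2\le b\le W-1,\qquad\sigma=Wm(m-1+b).$$

Fix a partition. Form a random cycle by choosing one uniform node from each layer, and let $\beta$ be the probability that it lies in one community. Each community misses at least $K-W$ nodes of the layers. If it contains a fraction $c_i$ of layer $i$, then $\sum_{i\ge2}(1-c_i)\ge K/W-2$. Hence $\prod_ic_i\le c_1e^{2-K/W}$. Summing over the communities gives $\beta\le e^{2-K/W}$.

In the LT model, $f$ is the expected number of live simple paths that have at least one edge and lie inside a community. A path with $j<m$ edges is live with probability $W^{-j}$. This is $W$ times the probability that it lies on the random cycle. That cycle contains $m(m-1)$ such paths. Unless the whole cycle lies in one community, at most half of them lie inside communities, as in Proposition 1.

These short paths therefore contribute at most $Wm(m-1)(1+\beta)/2$ to $f$. Longer paths need their first $m$ nodes in one community, and so contribute at most $Wm\beta b$. Since $m-1+b\le2m\le2n/W$,

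$$\frac f\sigma\le\frac12+\beta-\frac b{2(m-1+b)}\le\frac12+e^{2-K/W}-\frac{W(W-1)}{8n}.\qquad\square$$

### The threshold

**Theorem 4.** *Let $K=K(n)$ satisfy $2\le K\le n$, and let $n\to\infty$.*

1. *$\rho_{\rm LT}(n,K)\to1/2$ if and only if $K=o(\sqrt n)$.*
2. *$\rho_{\rm LT}(n,K)\to0$ if and only if $K/\sqrt n\to\infty$.*
3. *$\rho_{\rm IC}(n,K)\to1/2$ if $K=o(n^{1/4})$, and $\rho_{\rm IC}(n,K)\to0$ if $K/n^{2/3}\to\infty$.*

*Proof.* All the 'if' statements follow from Proposition 1, Theorem 2 and Theorem 3(i).

Suppose that $K\ge c\sqrt n$ along a subsequence, with $c>0$. Choose $0<\eta\le1$ so small that $e^{2-c/\eta}<\eta^2/8$. Theorem 3(ii), with $W=\lfloor\eta\sqrt n\rfloor$, shows that $\limsup\rho_{\rm LT}<1/2$ along this subsequence.

Suppose instead that $K\le c'\sqrt n$ along a subsequence. Apply Theorem 2 repeatedly with $\varepsilon=1/40$. For large $n$, each application can remove $\Omega(\sqrt n)$ nodes and keeps at least a quarter of the current influence. A bounded number of applications removes $K-1$ nodes. Hence $\liminf\rho_{\rm LT}>0$ along this subsequence. □

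These results also bear on the objective of M$K$CP itself. In the ranges of Theorem 2, one large community together with $K-1$ singletons is always within a factor of about $2$ of the optimum. So the objective cannot strongly favor balanced communities there, and applications that need them should impose size constraints.

## Conclusions

We have determined when a partition into $K$ communities can be guaranteed to keep half, or any constant fraction, of the influence in an LT network. Both transitions occur at $K$ of order $\sqrt n$. The constant $1/2$ is also the answer in the IC model for $K=o(n^{1/4})$.

Two questions remain open. We have located the IC threshold only between the orders $n^{1/4}$ and $n^{2/3}$, and we conjecture that the upper one is correct. In the LT model, we do not know whether the bound $O(\sqrt n/K)$ gives the right rate of decay for $\sqrt n\le K\le n/2$.
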